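# How Much Wasserstein Diversity Can Be Found in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning policies one at a time matches the reward of population-based training and keeps half of its diversity, provided that each iteration is solved exactly (Fu et al., 2023). We ask what fraction can be kept in polynomial time when diversity is the Wasserstein distance between state occupancies. For deterministic dynamics with a random initial state and horizon $H$, the answer is $1/\sqrt H$, up to logarithmic factors. An algorithm with random, untrained critics attains this fraction for every state metric and population size, with no loss of reward. Under the randomized exponential time hypothesis, no algorithm does better, even for two policies on a line. If mass is transported only between equal time steps, a second regime appears. With $n$ distinguishable positions and a fixed population size, the optimal loss is $\min\{\sqrt H,(nH)^{1/3}\}$, again up to logarithmic factors. With stochastic transitions, a loss of nearly $n^{1/3}$ is unavoidable after a single decision.

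## 1 Introduction

A reinforcement learning (RL) task often has many good solutions, and one would like to find several that behave differently. Fu et al. [13] make two recommendations for this purpose. Policies should be compared through distances between the states they visit, for example by a Wasserstein distance. They should also be found by iterative learning (ITR), which adds one policy at a time, in place of joint population-based training (PBT). The algorithm SIPO-WD combines both choices and trains a Lipschitz critic to supply an intrinsic reward.

The second recommendation rests on a *halving theorem* [13, Thm. 4.1]: ITR with diversity threshold $\delta/2$ earns at least the reward of PBT with threshold $\delta$. The theorem assumes that each iteration is solved exactly. With a Wasserstein constraint, however, an iteration asks that a convex function of the occupancy be *large*, which is a nonconvex requirement. We therefore ask what replaces the factor 2 when the whole computation must take polynomial time.

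We answer this question for tabular environments with deterministic transitions and a random reset. We consider the distance of SIPO-WD, which pools all time steps, and its synchronized version, which compares equal time steps.

| Measure | Transitions | Loss achieved | Loss unavoidable |
|---|---|---|---|
| pooled | deterministic | $\sqrt H$ | $\sqrt H$ |
| synchronized, fixed population size | deterministic | $\min\{\sqrt H,(nH)^{1/3}\}$ | $\min\{\sqrt H,(nH)^{1/3}\}$ |
| either | stochastic | $\sqrt N$ | $\sqrt N$, already for $H=2$ |

*Table 1: Loss in diversity at full reward, up to logarithmic factors. The spread $N$ is defined in Sec. 3 and equals $H$ for deterministic transitions.*

The square-root bounds use random critics. The cube-root bound adds critics read off from pairs of trajectories. All lower bounds come from one reduction, in which different initial states can move the occupancy in a common direction only by agreeing on a satisfying assignment.

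## 2 Related Work

**Diversity in RL.** Wasserstein scores for policies appear in [13, 21], and random rewards are used to discover strategies in [25]. We know of no earlier approximation threshold for Wasserstein-diverse populations.

**Iterative selection.** The factor 2 is that of greedy farthest-point selection [15]. It also underlies algorithms for diverse combinatorial solutions, where finding the farthest solution is the main task [14, 16].

**Norm maximization.** Finding two distant policies means approximating the diameter of a polytope. Generic oracle methods lose about the square root of the dimension [6], which can far exceed $\sqrt H$. For explicit polytopes, constant-factor hardness [5] and parameterized hardness [9, 12] are known. Our lower bounds are polynomial and have matching algorithms. Using input vectors as test directions is also central to recent work on $2\to q$ norms [17], and a cube root arises from balancing simple strategies for label cover [26].

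**Techniques.** Our reduction uses routing networks as in [22], the almost-transitivity argument of Raz and Safra [23], and subexponentially large labels as in [10]. The differential-equation argument in Lemma A.3 is due to Kalev and Ta-Shma [20], and we reproduce the form we need. Our embeddings of the Wasserstein distance follow [7, 19].

## 3 Preliminary

**Notation:** We consider an explicitly given finite MDP with horizon $H$, rational data and a random initial state. States include the time step, and $J(\pi)$ is the expected return. State-action occupancies form a polytope, and any mixture of history-dependent policies has the same occupancy as some Markov policy [1].

Each state has a *position* in an $n$-point metric space $(X,d)$ of diameter at most 1. The position consists of the features shown to the diversity measure, so different states may share one. The *spread* $N$ is the largest number of (time, position) pairs that one deterministic policy can visit from one initial state.

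**Diversity Measures:** Let $q_{\pi,h}$ be the law of the position at time $h$, let $q_\pi=\frac1H\sum_hq_{\pi,h}$, and let $W$ be the 1-Wasserstein distance. Define

$$D_{\rm pool}(\pi,\pi')=W(q_\pi,q_{\pi'}),\qquad D_{\rm sync}(\pi,\pi')=\frac1H\sum_{h=1}^HW(q_{\pi,h},q_{\pi',h}).$$

Both are expected state distances under a coupling of $q_\pi$ and $q_{\pi'}$, so both belong to the family proposed in [13]. The first is the measure of SIPO-WD.

**Approximating PBT:** We are given $M\ge2$, $\delta\in(0,1]$ and a target $T$. We are promised that some policies $\pi_1,\dots,\pi_M$ satisfy

$$\sum_iJ(\pi_i)\ge T,\qquad D(\pi_i,\pi_j)\ge\delta\quad(i\ne j).\tag{1}$$

A *$\rho$-approximation* runs in time polynomial in the input size, $M$ and $1/\delta$. With probability at least $2/3$, it returns $M$ policies satisfying (1) with $\delta/\rho$ in place of $\delta$. The notation $\tilde O$ hides powers of $\log(nHM/\delta)$.

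**Hardness Assumption:** The randomized exponential time hypothesis (rETH) says that no bounded-error algorithm decides 3SAT with $t$ literal occurrences in time $2^{o(t)}$ [18].

## 4 Analysis of Wasserstein Diversity

### 4.1 The Source of Difficulty: Cancellation

Suppose that transitions are deterministic. With one initial state, dynamic programming over pairs of states finds the two policies farthest apart in $D_{\rm sync}$. With many initial states, solving each separately can fail. One start may move mass from left to right while another moves it back, leaving the occupancy unchanged. The choices made at different starts must therefore be coordinated.

### 4.2 Limits of Efficient Algorithms

**Theorem 4.1.** *Assume rETH. None of the following exists, even for $M=2$, zero rewards and positions on a line.*

1. *A $(\sqrt H/\log^{25}H)$-approximation for $D_{\rm pool}$ with deterministic transitions.*
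2. *A $(\min\{\sqrt H,(nH)^{1/3}\}/\log^{25}H)$-approximation for $D_{\rm sync}$ with deterministic transitions and $n=\Theta(H^\gamma)$, for any fixed rational $\gamma\ge0$. Three positions suffice when $\gamma=0$.*
3. *A $(\sqrt N/\log^{25}N)$- or $(n^{1/3}/\log^{25}n)$-approximation for either measure with stochastic transitions and $H=2$.*

*These statements hold even if the guarantee is required only for sufficiently large $H$ (in part 3, $N$ or $n$).*

The proof is in App. A.1. Initial states are hyperplanes over a field of size $p$, and an action selects polynomials on the hyperplane. The trajectory then displays random signs computed from their values and derivatives. A satisfying assignment makes all starts display matching signs. Without one, every policy loses all but roughly a $1/p$ fraction of its displacement to cancellation.

### 4.3 Practical Remark

The theorem applies to the second iteration of ITR. When (1) holds, some policy is $\delta/2$ away from any first policy, but finding one even $\delta/\rho$ away is hard for the factors $\rho$ above. Thus, under rETH, no polynomial-time procedure for training the policy and critic can deliver the halving guarantee on all MDPs.

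## 5 Method

Let $\pi^\star$ be a deterministic policy that is optimal from every state, and put $R=J(\pi^\star)-T/M$. Call $\pi$ *admissible* if its regret $J(\pi^\star)-J(\pi)$ is at most $R$. Any $M$ admissible policies meet the reward target. Our basic operation fixes a critic, uses it as an intrinsic reward, and maximizes and minimizes its return over admissible policies. This takes two linear programs.

**Random Critics:** We draw a random Lipschitz critic that is blind to all occupancy differences found so far. If it separates two admissible policies, we record a new direction. After $\lceil\log_2M\rceil$ successes, mixtures give the population. If progress stops earlier, the admissible occupancies lie close to a subspace small enough to search.

**Theorem 5.1.** *For both measures, PBT has an $\tilde O(\sqrt N)$-approximation. For deterministic transitions, the factor is $\tilde O(\sqrt H)$.*

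**Trajectory Critics:** A random critic loses most when a change of behavior is spread over many coordinates. In that case, the change itself can serve as the critic.

**Theorem 5.2.** *For $D_{\rm sync}$ and deterministic transitions, PBT has an $\tilde O(M(nH)^{1/3})$-approximation.*

The proofs are in App. A.2 and A.3. Running both algorithms gives the second row of Table 1.

## 6 Conclusion

Exact iteration costs a factor 2 in Wasserstein diversity. Polynomial running time costs about $\sqrt H$ in deterministic environments, and untrained critics attain that bound. For the synchronized distance, the cost falls to $(nH)^{1/3}$ once $n<\sqrt H$.

**Limitations:** These are worst-case results for known tabular models. The hard instances have quasi-polynomially many states and actions in terms of $H$ and $n$. The policies we return may be mixtures of a few behaviors.

**Future Directions:** For stochastic transitions and $H=2$, the optimal exponent in terms of $n$ alone lies between $1/3$ and $1/2$, and we do not determine it. We also do not know whether the factor $M$ in Theorem 5.2 can be made logarithmic.

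## A Proofs

We repeatedly use Khintchine's inequality: a uniform sign vector $g$ satisfies $\|v\|_2/\sqrt2\le\mathbb E|\langle g,v\rangle|\le\|v\|_2$.

### A.1 Proof of Theorem 4.1

Take a 3SAT formula with three literals per clause and at most $t$ literal occurrences. Increasing $t$ by a constant factor, assume that $t=\ell^{24}$, where $\ell$ is a large power of two. Choose a prime $p\in(2^{\ell-1},2^\ell]$ and put $\Delta=24\ell^3$. Then $t$ and $\Delta$ are polylogarithmic in $p$.

Let $\tau$ negate the last four coordinates of $\mathbb F_p^8$. A *twist* is a map $\sigma(x)=\tau x+\xi$.

**Lemma A.1.** *One can efficiently construct $O(\log t)$ polynomial identities*

$$\Psi(x,G(x),G(\sigma x))=0,$$

*each with its own twist, in an unknown tuple $G$ of $c=O(\log t)$ polynomials on $\mathbb F_p^8$. They have a solution of degree at most $\Delta$ if and only if the formula is satisfiable. Each left side has degree at most $3\Delta$ whenever $\deg G\le\Delta$.*

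*Proof.* Place the literal occurrences in $\Omega=\{0,\dots,\ell^3-1\}^8$. Let the permutation $\kappa_1$ cycle through the occurrences of each variable, and let $\kappa_2$ cycle through each clause. Both fix unused points. Let $e(x)\in\{0,1\}$ be the value that makes literal $x$ true, with $e=0$ at unused points. The formula is satisfiable exactly when some $g:\Omega\to\mathbb F_p$ satisfies

$$g=g\circ\kappa_1,\qquad(g-e)\cdot((g-e)\circ\kappa_2)\cdot((g-e)\circ\kappa_2^2)=0.$$

Every permutation of $\{0,1\}^r$ is a product of $2r-1$ permutations, each changing at most one fixed bit [4]. Apply this to $\kappa_1,\kappa_2,\kappa_2^2$, using binary digits on $\Omega$. Introduce an unknown for the composition of $g$ with each partial product. Consecutive unknowns $g',g''$ then satisfy

$$g''(x)=e_0(x)g'(x)+e_+(x)g'(x+\xi)+e_-(x)g'(x-\xi)\qquad(x\in\Omega)$$

for a fixed shift $\xi$ and known zero-one functions $e_0,e_\pm$. Extend all functions to polynomials of degree below $\ell^3$ in each variable.

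The additional identities $\bar g(x)=g'(\tau x)$ and $g^\pm(x)=\bar g(\tau x\pm\tau\xi)$ force $g^\pm(x)=g'(x\pm\xi)$. After substituting $g^\pm$, each condition says that a polynomial expression in $x$ and $G(x)$ vanishes on $\Omega$.

Let $Z(y)=\prod_{0\le j<\ell^3}(y-j)$. By division with remainder, a polynomial vanishes on $\Omega$ exactly when it equals $\sum_iZ(x_i)V_i(x)$ for polynomials $V_i$ of no larger degree. Add these $V_i$ as unknowns. The intended solution has degree at most $3\cdot8\ell^3=\Delta$. For arbitrary $G$ of degree at most $\Delta$, the cubic condition has degree at most $3\Delta$ and the others at most $2\Delta$. ∎

Let $\mathcal U$ be the set of affine hyperplanes in $\mathbb F_p^8$, so $p^8\le|\mathcal U|\le2p^8$. A *label* of $u\in\mathcal U$ is a tuple $a$ of degree at most $\Delta$ that satisfies each identity on $u\cap\sigma^{-1}u$. This condition involves only the values of $a$ on $u$. The *jet* $a[x]$ lists all partial derivatives of $a$ at $x$ of orders $0,\dots,\ell$.

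We identify labels with the same jets on $u$. In coordinates where $u=\{x_8=0\}$, only monomials of $x_8$-degree at most $\ell$ matter. Hence there are at most

$$p^{c(\ell+1)(\Delta+1)^7}=2^{O(\ell^{23}\log\ell)}=2^{o(t)}$$

labels, and they can be listed in time $2^{o(t)}$. If some hyperplane has no label, we reject the formula.

For the next two lemmas, assume that the formula is unsatisfiable and fix any labeling $(a_u)$. Two nonparallel hyperplanes *agree* if their labels have the same values on their intersection. Otherwise they *conflict*.

**Lemma A.2.** *At most a $p^{-2}$ fraction of ordered pairs of hyperplanes agree.*

*Proof.* **One tuple labels few hyperplanes.** For any $G$ of degree at most $\Delta$, some identity has a nonzero left side $\Psi$. All but $O(p^4)$ hyperplanes have a normal that is nonzero on both halves of the coordinates. For these, adding and subtracting the defining equations gives $u\cap\sigma^{-1}u=u'\times u''$, with $u',u''$ hyperplanes of $\mathbb F_p^4$.

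The polynomial $\Psi$ vanishes on $u'\times\mathbb F_p^4$ for at most $3\Delta$ choices of $u'$. For any other $u'$, it vanishes on $u'\times u''$ for at most $3\Delta$ choices of $u''$. This gives $O(\Delta p^4)$ flats, each lying in $p+1$ hyperplanes. So $G$ labels only $O(\Delta p^5)$ hyperplanes.

**Agreeing labels can be glued.** Suppose that $u_1,\dots,u_k$ agree pairwise and no three contain a common codimension-two flat. Then some $G$ of degree at most $\Delta$ equals $a_{u_i}$ on every $u_i$. Indeed, suppose that $G$ works for the first $k-1$. On $u_k$, the difference $a_{u_k}-G$ vanishes on $k-1$ distinct hyperplanes, so it is divisible by the product of the affine forms defining $u_1,\dots,u_{k-1}$. Extend the quotient without raising its degree, multiply by this product, and add the result to $G$.

**Counting.** Let $u,u'$ conflict, and let $w$ agree with both. Either the normal of $w$ is spanned by their normals, or $w\cap u\cap u'$ is one of at most $\Delta$ hyperplanes of $u\cap u'$ on which $a_u-a_{u'}$ vanishes. There are thus $O(\Delta p^2)$ such $w$.

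Suppose that the lemma fails, and let $\mathcal N(w)$ be the set of hyperplanes agreeing with $w$. Summing over those $w$ with $|\mathcal N(w)|\ge|\mathcal U|/(2p^2)$ gives $\sum_w|\mathcal N(w)|^2\ge|\mathcal U|^3/(4p^4)$. For one of them, therefore, only an $O(\Delta/p^2)$ fraction of pairs in $\mathcal N(w)$ conflict.

Draw $\Delta+2$ independent members of this $\mathcal N(w)$. Since $|\mathcal N(w)|\ge p^6/2$, they meet the gluing conditions with probability $1-O(\Delta^3/p^2)\ge1/2$. Fix the first $\Delta+1$ so that at least half of the choices of the last one work. A tuple of degree at most $\Delta$ is determined by its values on $\Delta+1$ distinct hyperplanes. Hence a single $G$ labels at least $p^6/4$ hyperplanes, contradicting the first step. ∎

Let $P_x$ be the law of $a_u[x]$ for a uniform hyperplane $u\ni x$, viewed as a vector of probabilities. A direct collision count bounds its average norm by roughly $p^{-1/2}$. The cube root requires roughly $p^{-1}$, and this is where derivatives are used.

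**Lemma A.3.** *For uniform $x\in\mathbb F_p^8$, we have $\mathbb E_x\|P_x\|_2\le t/p$.*

*Proof.* Choose a uniform parametrized line $x_0+Yx_1$ with $x_1\ne0$. For a uniform hyperplane $u$ containing it, let $Q$ be the law of

$$f_u(Y)=\sum_{i=1}^cY^{(i-1)(\Delta+1)}a_{u,i}(x_0+Yx_1).$$

This polynomial has degree below $\Delta'=c(\Delta+1)<p$, and it determines the label on the line.

Two independent hyperplanes through the line coincide with probability at most $p^{-6}$. Otherwise they form a uniform nonparallel pair, and the line is uniform in their intersection. They agree with probability at most $2p^{-2}$ by Lemma A.2. If they conflict, the Schwartz–Zippel lemma, applied at two points of the line, bounds the probability of equal restrictions by $(\Delta/p)^2$. Thus $\mathbb E\|Q\|_2^2\le(\Delta^2+3)/p^2$, and $\mathbb E\|Q\|_2\le2\Delta/p$.

Now fix the line. Let $Q_y$ be the law of $(f(y),f'(y),\dots,f^{(\ell)}(y))$ for $f\sim Q$. Call $(y,\zeta)$ *heavy* if $Q_y(\zeta)\ge p^{-2}$. There are at most $p^3<8^{\ell+2}$ heavy pairs. So some nonzero polynomial $\Lambda_0(Y,Z_0,\dots,Z_\ell)$, of degree at most 7 in each variable, vanishes on all of them.

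Obtain $\Lambda_{i+1}$ by differentiating $\Lambda_i$ in its highest-indexed $Z$-variable. This sequence ends with a nonzero polynomial in $Y$ alone. Write $\Lambda_i[f]=\Lambda_i(Y,f,\dots,f^{(\ell)})$, and let $i(f)$ be the first index with $\Lambda_i[f]\ne0$. Call $y$ *bad* for $f$ if it is a root of $\Lambda_{i(f)}[f]$. Each $f$ has $O(\ell\Delta')$ bad points.

Suppose that $f$ and $g$ give the same heavy pair at a point $y$ that is bad for neither. We claim that $f=g$. The values $\Lambda_i[f](y)$ and $\Lambda_i[g](y)$ coincide for all $i$, so $i(f)=i(g)=i$. Heaviness gives $i\ge1$, and therefore $\Lambda_{i-1}[f]=\Lambda_{i-1}[g]=0$.

Let $Z_j$ be the highest variable in $\Lambda_{i-1}$. If $g\ne f$, then $g-f$ vanishes at $y$ to some exact order $r$ with $\ell<r<p$. In the Taylor expansion of $\Lambda_{i-1}[g]-\Lambda_{i-1}[f]$, the term $\Lambda_i[f]\,(g-f)^{(j)}$ has order exactly $r-j$. Every other term has higher order. The difference is thus nonzero, a contradiction.

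Split $Q_y$ into three parts. The non-heavy part has norm at most $1/p$. The heavy part coming from polynomials for which $y$ is bad has average mass $O(\ell\Delta'/p)$. The rest is an injective image of part of $Q$, so its norm is at most $\|Q\|_2$. Averaging over the line and $y$ gives

$$\mathbb E\|Q_y\|_2=O(\ell\Delta'/p)\le t/p.$$

Finally, put $x=x_0+yx_1$. Given the line and $y$, the first $\ell$ derivatives and the value of $f_u$ at $y$ are functions of $a_u[x]$. Merging outcomes can only increase the $\ell_2$ norm of a law, so the conditional law of $a_u[x]$ has norm at most $\|Q_y\|_2$. Given only $x$, the hyperplane is uniform among those through $x$. Thus $P_x$ is an average of these conditional laws, and convexity finishes the proof. ∎

**The environment.** Fix an integer $1\le b\le p$, and put $H_0=\lceil p^3/b\rceil$ and $m=bH_0$. For each $k=(h,j)\in[H_0]\times[b]$, independently draw a uniform point $x_k$ and a uniform sign function $\chi_k$ on the jets that occur.

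The agent starts at a uniform $u\in\mathcal U$, at position 0. It chooses a label $a$ and a sign $\varsigma$, and then passes through the states $(u,a,\varsigma,h)$ for $h=1,\dots,H_0$.

Suppose that $u$ contains exactly one of $x_{h,1},\dots,x_{h,b}$, say $x_k$ with $k=(h,j)$. The position at step $h$ is then $2j$ if $\varsigma\chi_k(a[x_k])=1$, and $2j-1$ otherwise. In all other cases the position is 0. For $D_{\rm pool}$, add $2b(h-1)$ to each nonzero position. Distances are $d(i,i')=|i-i'|/n$. This MDP is built in time $2^{o(t)}$ and has at most $A\le e^t$ actions per state.

Let $z_{\pi,k}$ be the probability of the upper position of pair $k$ minus that of the lower one, at step $h$. The total mass of each pair does not depend on the policy. The cumulative-distribution formula for $W$ on a line therefore gives, in both versions,

$$D(\pi,\pi')=\frac{\|z_\pi-z_{\pi'}\|_1}{2nH},\qquad H=H_0+1.\tag{2}$$

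**Satisfiable formulas.** Let $G$ solve the identities. Consider the two policies that always choose $(G,+1)$ and $(G,-1)$. Their vectors are at $\ell_1$ distance

$$2\sum_h\Pr_u[u\text{ contains exactly one of }x_{h,1},\dots,x_{h,b}].$$

The summands are independent, lie in $[0,b/p]$, and have mean $(b/p)(1-1/p)^{b-1}\ge b/(ep)$. By Hoeffding's inequality, the distance is at least $2m/(3p)$ with probability $1-o(1)$.

**Unsatisfiable formulas.** By convexity it suffices to bound $\|z_\pi\|_1$ for deterministic policies. Let $v_k(u,\alpha)$ be random functions of the start and the action, independent across $k$, with $|v_k(u,\alpha)|\le\mathbf 1[x_k\in u]$. Put $y_{\pi,k}=\mathbb E_uv_k(u,\pi(u))$. Symmetrization, contraction and Massart's finite-class lemma [24] give

$$\begin{aligned}\mathbb E\max_\pi\|y_\pi\|_1-\max_\pi\mathbb E\|y_\pi\|_1&\le2\,\mathbb E\max_\pi\sum_k\epsilon_ky_{\pi,k}\\&=2\,\mathbb E\,\mathbb E_u\max_\alpha\sum_k\epsilon_kv_k(u,\alpha)\\&\le\sqrt{8m\ln A/p}\ \le\ tm/p^2.\end{aligned}\tag{3}$$

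Here the $\epsilon_k$ are independent signs. The equality holds because each start chooses its action separately. The last line uses $m\ge p^3$ and the fact that each point lies in a $1/p$ fraction of the hyperplanes.

First apply (3) to $v_k=\mathbf 1[x_k\in u]\chi_k(a[x_k])$. Lemma A.3 gives $\mathbb E|y_{\pi,k}|\le t/p^2$, so $\mathbb E\max_\pi\|y_\pi\|_1\le2tm/p^2$. Khintchine's lower bound in the signs $\chi_k$ now yields

$$\mathbb E\max_\pi\frac1p\sum_k\|P_{x_k}\|_2\le3tm/p^2,$$

where $P_x$ refers to the labeling chosen by $\pi$.

Next condition on all the points. Each $z_{\pi,k}$ is a linear combination of the values of $\chi_k$, with coefficients dominated in absolute value by $P_{x_k}/p$. Its expected absolute value is thus at most $\|P_{x_k}\|_2/p$. A second application of (3) gives $\mathbb E\max_\pi\|z_\pi\|_1\le4tm/p^2$. With probability at least $0.99$, all pairs of policies therefore have $\|z_\pi-z_{\pi'}\|_1\le800tm/p^2$.

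**Conclusion.** The two cases differ by a factor $p/(1200t)=\Omega(p/\log^{24}p)$. The threshold $\delta$ given by (2) in the satisfiable case is inverse polynomial in $p$. An approximation with a smaller factor would decide 3SAT in randomized time $2^{o(t)}$: run it and evaluate the distance of its output.

For part 1, take $b=p$, so $H=p^2+1$.

For part 2 with $\gamma\le1/2$, take $b=\lceil p^{3\gamma/(1+\gamma)}\rceil$. Then $n=2b+1=\Theta(H^\gamma)$ and $nH=\Theta(p^3)$. For larger $\gamma$, take $b=p$ and add unused positions.

For part 3, take the pooled construction with $b=p$, and replace the chain by one transition to a uniform $h$. Then $H=2$, $N\le p^2+1$ and $n=2p^3+1$. The distances are again a fixed multiple of $\|z_\pi-z_{\pi'}\|_1$. The Hoeffding bound above also shows that $N=\Omega(p^2)$ with probability $1-o(1)$. ∎

### A.2 Proof of Theorem 5.1

**Lemma A.4.** *One can efficiently construct a map $\Phi$ from $X$ to vectors with $\tilde O(1)$ nonzero entries whose linear extension satisfies, for all distributions $\mu,\mu'$,*

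$$\|\Phi\mu-\Phi\mu'\|_1\le W(\mu,\mu')\le\tilde O(1)\|\Phi\mu-\Phi\mu'\|_1+\delta/2.$$

*Proof.* Put $r_i=2^{-i}$ for $0\le i\le I=\lceil\log_2(4/\delta)\rceil$. For some $\kappa=O(\log n)$, sparse covers [3] provide clusters of diameter at most $r_i$ such that every point is in at most $\kappa$ clusters and every ball of radius $r_i/\kappa$ lies in a cluster. At level 0, use $X$ alone.

Normalize the weights $\min\{1,\kappa\,d(x,X\setminus C)/r_i\}$ to a probability vector $\psi_i(x)$ on the clusters. The weights sum to at least 1, so $\psi_i$ is $(4\kappa^2/r_i)$-Lipschitz into $\ell_1$. Hence

$$\Phi(x)=\frac1{12\kappa^2I}\big(r_i\,\psi_i(x)\otimes\psi_{i+1}(x)\big)_{i<I}$$

is 1-Lipschitz and has at most $\kappa^2I$ nonzero entries. This proves the first inequality.

For the second, pick a point $x_C$ in each cluster. Given a 1-Lipschitz $f$, put $f_i=\sum_Cf(x_C)\psi_{i,C}$. Then $f_0$ is constant, $|f-f_I|\le\delta/4$, and

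$$f_{i+1}-f_i=\sum_{C,C'}(f(x_{C'})-f(x_C))\,\psi_{i,C}\psi_{i+1,C'}.$$

Only intersecting clusters contribute, and their coefficients are at most $2r_i$ in absolute value. Sum over $i$ and apply Kantorovich duality. ∎

For $D_{\rm pool}$, let $z_\pi=\Phi q_\pi-\Phi q_{\pi^\star}$. For $D_{\rm sync}$, concatenate these differences over the time steps and divide by $H$. Write $m$ for the dimension, and let $K$ be the convex set of vectors $z_\pi$ of admissible policies. Then $0\in K$, and $D$ is at least the $\ell_1$ distance.

**A separated set exists.** More than half of the policies in (1) have regret at most $2R$. Mix each of them equally with $\pi^\star$. This gives more than $M/2$ points of $K$ at mutual $\ell_1$ distance at least $3\delta'$, where $\delta'=\delta/\tilde O(1)$. For each, add the point at distance $\delta'$ toward another. Thus $K$ contains $M$ points at mutual distance at least $\delta'$.

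**Decomposition.** Each $z\in K$ equals $\sum_j\lambda_jv_j$ with $\lambda_j\ge0$, where $v_j$ compares one deterministic policy with $\pi^\star$ from one initial state. Each $v_j$ has at most $N'=\tilde O(N)$ nonzero entries. Replacing any component by $\pi^\star$ cannot increase regret, so every sub-sum lies in $K$. Selecting the positive and the negative terms separately gives, for every $f$,

$$\sum_j\lambda_j|\langle f,v_j\rangle|\le\omega(f):=\max_{z,z'\in K}\langle f,z-z'\rangle.\tag{4}$$

**Lemma A.5.** *For each $k$-dimensional subspace $U$, there is a set $\mathcal I$ of at most $2kN'$ coordinates such that every $N'$-sparse $v$ satisfies $\|v_{\mathcal I^c}\|_2\le(1+\sqrt k)\operatorname{dist}_2(v,U)$.*

*Proof.* View coordinates as functionals on $U$. Successively remove $2N'$ sets $B_i$, each a maximum-volume basis among the remaining functionals, as in [2]. Let $\mathcal I$ be their union. By Cramer's rule, $y_e^2\le k\|y_{B_i}\|_2^2$ for all $y\in U$, $e\notin\mathcal I$ and $i$.

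At least $N'$ of the sets avoid the support of $v$, so $N'y_e^2\le k\|v-y\|_2^2$. Sum over the support of $v$ outside $\mathcal I$, and use the triangle inequality with $y$ nearest to $v$. ∎

**The algorithm.** Put

$$k^\star=\lceil\log_2M\rceil,\quad B=\sqrt{k^\star N'},\quad\theta=\frac{\delta'}{96B},\quad\beta=\frac\theta{\sqrt m},\quad L=\sqrt{2\ln(2m/\beta)}.$$

Maintain $z_1,\dots,z_k\in K$ and their span $U$, starting from $k=0$. Draw a sign vector and let $f$ be its projection onto $U^\perp$. The draw *succeeds* if $\|f\|_\infty\le L$ and $\omega(f)\ge2\theta$. In that case, append an optimizer $z_{k+1}$ with $|\langle f,z_{k+1}\rangle|\ge\theta$. Stop when $k=k^\star$ or after $\lceil\ln(10k^\star)/\beta\rceil$ consecutive failures.

**Case 1: $k=k^\star$.** Output $M$ of the points $\frac1k\sum_{i\in S}z_i\in K$, where $S\subseteq[k]$. For two subsets, apply the critic of the largest index at which they differ. It annihilates all earlier $z_i$, so the two points are at $\ell_1$ distance at least $\theta/(Lk^\star)$.

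**Case 2: $k<k^\star$.** Except with overall probability $1/10$, the final success probability is at most $\beta$. Hoeffding's inequality gives $\Pr[\|f\|_\infty>L]\le\beta$, and always $\omega(f)\le\sqrt m$. Hence $\mathbb E\omega(f)\le4\theta$. By (4) and Khintchine's inequality, the decomposition of every $z\in K$ satisfies

$$\sum_j\lambda_j\operatorname{dist}_2(v_j,U)\le6\theta.$$

It follows that $\operatorname{dist}_2(z,U)\le6\theta$ and, by Lemma A.5, that $\|z_{\mathcal I^c}\|_1\le12B\theta$. Let $\Pi$ be the orthogonal projection onto $U$. For $z,z'\in K$ we obtain

$$\|z-z'\|_1\le2B\|\Pi(z-z')\|_2+48B\theta.$$

Thus $\Pi K$ contains $M$ points at mutual Euclidean distance at least $24\theta$.

Tile $U$ by closed cubes of side $s=\theta/\sqrt{k^\star}$. The cubes that meet the convex set $\Pi K$ are connected through facets. Explore them from the origin, finding a point of $\Pi K$ in each by linear programming. Keep a point if it is at least $s$ away from all points already kept, and stop when $M$ are kept.

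A kept point is within distance less than $s$ of at most $3^k$ cubes, so at most $3^kM\le M^3$ cubes are explored. If the search ended with fewer than $M$ points, balls of radius $s+s\sqrt k\le2\theta$ around them would cover $\Pi K$. This contradicts the separation above. Output admissible preimages of the kept points, whose $\ell_1$ distances are at least $s$. An approximately normalized rational orthogonal basis serves equally well for the grid.

In both cases the diversity is at least $\delta/\tilde O(\sqrt N)$. ∎

### A.3 Proof of Theorem 5.2

**A zero-one embedding.** One can efficiently construct a distribution over polynomially many tree metrics that dominate $d$ and have expected stretch $O(\log n)$ [11]. On a tree, $W$ is the weighted sum of the mass imbalances across edges. Averaging gives a weighted sum of terms $|\mu(C)-\mu'(C)|$ that approximates $W$ within $O(\log n)$ [7].

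Lewis-weight sampling [8] reduces any sum of absolute linear forms in $n$ variables to $O(n\log n)$ reweighted terms, preserving all values within a factor 2 with probability $0.99$. After rescaling, we have $O(n\log n)$ nontrivial sets $C$ with

$$\sum_Cw_C|\mu(C)-\mu'(C)|\le W(\mu,\mu')\le O(\log n)\sum_Cw_C|\mu(C)-\mu'(C)|.$$

All weights are at most 1. Round them down to powers of two, and discard those below $\delta/\operatorname{poly}(n)$ at an additive cost of $\delta/8$. This leaves $\tilde O(1)$ weight classes. Represent a path by the zero-one vector whose $(h,C)$ entry records whether its position at time $h$ lies in $C$.

**Detours.** For each pair of states joined by a path, fix a maximum-reward path $[s,s']$. Always take a best action at the final step. A *detour* is either of the following replacements:

- replace $[s,s']$ by $[s,s'']$ followed by $[s'',s']$;
- replace the path of $\pi^\star$ from $s_1$ by $[s_1,s_H]$.

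There are polynomially many detours. Each has a difference vector with entries in $\{0,\pm1\}$, and none increases reward.

As in App. A.2, two of the policies in (1) have regret at most $2R$. One of them is at least $\delta/2$ from $\pi^\star$. Mixing it equally with $\pi^\star$ gives an admissible $\pi$ with $D_{\rm sync}(\pi,\pi^\star)\ge\delta/4$.

Write $\pi$ as a distribution over paths. Transform the path of $\pi^\star$ into each of these by first fixing its endpoint, then its midpoint, then its quarter points, and so on. This takes $O(\log H)$ rounds. Within a round, the detours on one path occupy disjoint time intervals. Applying any subset of them leaves at least the reward of the target path, so the resulting policy is admissible.

By the triangle inequality, some round and some weight class give a vector

$$y=\sum_i\lambda_iv_i,\qquad\lambda_i\ge0,\quad v_i\in\{0,\pm1\}^m,\qquad\frac wH\|y\|_1\ge\frac{\delta}{\tilde O(1)}.$$

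Here $w$ is the weight of the class, $m=O(nH\log n)$ is its number of coordinates, and the $v_i$ are detour vectors restricted to it. Let $\omega(f)$ be the width of the admissible set in direction $f$ on these coordinates. Since the detours can be selected freely, (4) holds again.

**The algorithm.** In each weight class, compute $\omega(f)$ for every restricted detour vector $f$ and for polynomially many random sign vectors $g$. Let $\theta$ be the largest width found in the class above.

Khintchine's inequality, applied to a Euclidean diameter of the admissible set, gives $\omega(g)\le\sqrt{2m}\,\mathbb E\omega(g)$. One draw therefore reaches half of the mean with probability at least $1/(2\sqrt{2m})$. So with probability $0.99$ we have $\theta\ge\mathbb E\omega(g)/2$, and (4) gives

$$\sum_i\lambda_i\|v_i\|_2\le3\theta.$$

Split $y=y'+y''$, where $y'$ collects the detours with at most $m^{2/3}$ nonzero entries. Then $\|y'\|_1\le3m^{1/3}\theta$.

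The other detours have norm above $m^{1/3}$, so their coefficients sum to at most $3\theta/m^{1/3}$. Each was tested as a critic, so $\langle v_i,y''\rangle\le\omega(v_i)\le\theta$. Summing over them gives

$$\|y''\|_2^2=\sum_i\lambda_i\langle v_i,y''\rangle\le3\theta^2/m^{1/3}.$$

Hence $\|y''\|_1\le\sqrt3\,m^{1/3}\theta$, and $\|y\|_1\le5m^{1/3}\theta$.

Every tested critic has entries of absolute value at most 1. The two admissible policies attaining width $\theta$ are therefore at distance at least

$$w\theta/H\ge\delta/\tilde O((nH)^{1/3}).$$

Take the most distant pair found in any class, and output $M$ equally spaced mixtures of it. They are admissible, and their separation is smaller by a factor $M-1$. ∎
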